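# Counterfactuals from Composition Laws: Identification and minimax estimation from unpaired multivariate data

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized experiments reveal the distribution of an outcome under each treatment, but not how an individual outcome would have changed under another treatment. For scalar outcomes, monotonicity supplies the missing link. For multivariate outcomes, existing results rely on shape constraints in distinguished coordinates, additional covariates, or a prescribed form of the latent effect. We show that, generically, it suffices to know how the treatments compose, for example that their order does not matter. Suppose that they act on $\mathbb R^d$ through an unknown smooth, almost everywhere free action of a torsion-free amenable group. Then, for almost every baseline density, $d+3$ treatment arms identify all counterfactuals, including those of unseen combinations. Identification fails with $d-1$ arms, and it can fail with any number of arms without amenability. We also reduce counterfactual estimation to classification: estimating the log-probabilities of the arms with error $\varepsilon$ yields counterfactuals with error $O(\varepsilon)$, locally uniformly outside a null set. For $s$-smooth models and $d\ge2$, the resulting rate $(\log n/n)^{s/(2s+d)}$ is minimax optimal.

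## 1 Introduction

Many experiments measure each unit only once. A cell, for instance, is destroyed when it is sequenced, so treated and untreated cells form unpaired samples. Even if a treatment is randomized and acts by an invertible map, such data only show that this map transports one distribution to another. On the real line, a single increasing map does so (Matzkin, 2003). In dimension $d\ge2$ there are infinitely many smooth solutions (Hyvärinen and Pajunen, 1999), and Nasr-Esfahany et al. (2023) leave open what should replace monotonicity.

Three kinds of answers have been proposed. The first requires the maps to be triangular (Javaloy et al., 2023; Dance and Bloem-Reddy, 2024; Chen and Du, 2025) or to derive from optimal transport (De Lara and Ganassali, 2025; De Sousa Ribeiro et al., 2025). Minimax rates are known for optimal transport maps (Hütter and Rigollet, 2021), but both constraints are lost when the outcome is recorded through an unknown nonlinear map. The second kind uses an additional covariate, so that one map must match many conditional distributions (Nasr-Esfahany et al., 2023; Shrestha and Fu, 2024; Braun et al., 2026). The third assumes that treatments are translations in a latent space. Saengkyongam et al. (2024) identify this model from a continuum of treatments, and von Kügelgen et al. (2025) from finitely many if the latent distribution is Gaussian; see Yi et al. (2026) for a general framework. These latent-variable results concern population distributions and give no rates. Group actions have also been used to learn representations, but from paired transitions (Caselles-Dupré et al., 2019).

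Here, we ask whether multivariate counterfactuals can be identified and estimated when only the *composition law* of the treatments is known. A statement such as "the two treatments commute" holds in every coordinate system and prescribes no functional form. Every system of counterfactual maps satisfies certain consistency relations between arms (Dance and Bloem-Reddy, 2024; De Lara and Ganassali, 2025). A composition law is an additional assumption on what happens when treatments are applied in succession.

We give a positive answer for amenable groups, which include all commutative and all solvable groups. For almost every baseline density, the counterfactual maps are identified (Corollary 9) and depend in a Lipschitz way on the classifier that predicts the arm from the outcome (Theorem 10). They can therefore be estimated at the rate of nonparametric regression, and no estimator is faster (Theorem 11). For torsion-free groups, the number of arms we need is optimal up to an additive constant of three (Proposition 3). To our knowledge, neither identification from a composition law nor a minimax rate for coordinate-free multivariate counterfactual models was previously available.

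The proofs rest on an additive structure that the log-probabilities of the arms have along orbits of the action. Classifiers and density ratios are established tools in identifiability theory (Hyvärinen and Morioka, 2016; Yi et al., 2026). We combine them with an isoperimetric construction in the group, dimension counts in the style of Sauer et al. (1991), an argument of Whitney (1932) on 3-connected graphs, and a theorem of Whiteley (1989) from scene analysis.

## 2 Group Models for Counterfactuals

Let $\Gamma$ be a known group with identity $1$, generated by a finite set $E$ with $1\in E$ and $|E|\ge2$. The elements of $E$ are the arms of the experiment, $1$ is the control arm, and multiplication describes successive application. Throughout, smooth means $C^\infty$, and null sets refer to Lebesgue measure.

**Definition 1 (Group model).** A *model* $(T,p)$ consists of a positive continuous density $p$ on $\mathbb R^d$ and $C^1$-diffeomorphisms $(T_\gamma)_{\gamma\in\Gamma}$ of $\mathbb R^d$ with $T_{\gamma\delta}=T_\gamma\circ T_\delta$. We require the action to be *almost everywhere free*, that is,
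$$\Omega:=\{x: T_\gamma x\ne x\text{ for all }\gamma\neq1\}$$
has a null complement.

Freeness says that $\Gamma$ lists all relations between the treatments. It holds whenever the maps $T_\gamma$ are real-analytic and distinct.

**Setting 1 (Unpaired data).** Fix a model $(T,p)$. Let the baseline state $U\sim p$ and the arm $A\sim\mathrm{Unif}(E)$ be independent, and let $X:=T_A(U)$. We observe $n$ independent copies of $(A,X)$. We write $P_e$ for the law of $X$ given $A=e$ and $p_e$ for its density, so that $p_1=p$.

A unit with outcome $x$ in arm $e$ would have had outcome $T_{\gamma e^{-1}}x$ under treatment $\gamma$. Our targets are therefore the maps $T_\gamma$.

**Remark 2 (Change of coordinates).** If $g$ is a $C^1$-diffeomorphism, then $(A,g(X))$ follows a model with the same group and the maps $g\circ T_\gamma\circ g^{-1}$. We call this model a *reparametrization* of $(T,p)$.

For a finite set $B\subseteq\Gamma$, write $E^{-1}B:=\{e^{-1}\gamma:e\in E,\gamma\in B\}$ and $\partial B:=|E^{-1}B|-|B|$. The group is *amenable* if $\inf_B\partial B/|B|=0$ (Følner, 1955). The *connectivity* of $E$ is $c(E):=\min_B\partial B$ (see Hamidoune, 1996). In both definitions, $B$ ranges over nonempty finite sets.

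**Assumption 1 (Composition law).** The group $\Gamma$ is amenable and $c(E)\ge d+2$.

Singletons show that $c(E)\le|E|-1$. In a torsion-free group, $|BB'|\ge|B|+|B'|-1$ for all nonempty finite sets (Kemperman, 1956), so equality holds and $d+3$ arms suffice. In every infinite group generated by $E$, one has $c(E)\ge|E|/2$ (Olson, 1984), so $2d+3$ arms suffice.

**Example 1 (Torsion-free amenable composition laws).**

(a) *Commuting treatments.* Take $\Gamma=\mathbb Z^m$, and let $E$ consist of zero and the standard basis. Reparametrizations of $x\mapsto x+W\gamma$, where $W\gamma\ne0$ for $\gamma\ne0$, are latent shift models. State-dependent effects such as $(u,v)\mapsto(u+W(v)\gamma,v)$ obey the same law.

(b) *Repeated doses.* Take $\Gamma=\mathbb Z$ and $E=\{0,\dots,m\}$.

(c) *Location-scale effects.* Maps $x\mapsto\mu_e+D_ex$ with positive diagonal $D_e$ generate a torsion-free solvable group, which is in general not commutative.

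The next result shows that a condition like Assumption 1 is needed.

**Proposition 3 (Limits of identifiability).** Let $d\ge2$ and let $(T,p)$ be a smooth model. Suppose that one of the following holds.

(a) $|E|\le d-1$.

(b) $\Gamma$ is the free group on $E\setminus\{1\}$, the action and the density are real-analytic, and $p$ vanishes at infinity.

Then there is a smooth model $(\tilde T,p)$ with the same law of $(A,X)$ and $\tilde T_e\ne T_e$ for some $e\in E$.

Appendix A.1 contains the proof.

## 3 Additivity Along Orbits

Define the classifier $\pi_e(x):=\mathbb P(A=e\mid X=x)$ and its logarithm $r_e:=\log\pi_e$. For $\nu\in\Gamma$, let
$$\lambda_\nu(x):=\log p(T_\nu x)+\log|\det DT_\nu(x)|.$$
A change of variables gives $p_e(T_\gamma x)\,|\det DT_\gamma(x)|=\exp\lambda_{e^{-1}\gamma}(x)$, and hence
$$r_e(T_\gamma x)=\lambda_{e^{-1}\gamma}(x)-\log\sum_{f\in E}\exp\lambda_{f^{-1}\gamma}(x).\tag{1}$$
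For fixed $x$, the first term depends only on $e^{-1}\gamma$, which indexes the baseline state. The second depends only on $\gamma$, which indexes the outcome. If $a,b\in E$ commute, for example, then
$$(r_a-r_1)(T_ax)+(r_b-r_a)(T_{ab}x)+(r_1-r_b)(T_bx)=0.$$
This is an observable constraint on three counterfactuals, although the treatment $ab$ may never have been applied.

We will choose a finite set $S\subseteq\Gamma$ that carries enough of these constraints to determine $T_Sx:=(T_\gamma x)_{\gamma\in S}$.

**Definition 4 (Template).** Let $\kappa\ge1$ be an integer. A finite set $S$ with $E\subseteq S\subseteq\Gamma$ is a *$\kappa$-template* if all nonempty sets $B_1,\dots,B_b\subseteq\Gamma$ with $\sum_i|B_i|=|S|$ satisfy
$$\sum_{i=1}^b|E^{-1}B_i|\ge|E^{-1}S|+\kappa(b-1),\tag{2}$$
with strict inequality whenever $b\ge2$. The sets $B_i$ need not be disjoint or contained in $S$.

**Proposition 5 (Existence of templates).** If $\Gamma$ is amenable and $c(E)\ge\kappa+1$, then every finite set $F\subseteq\Gamma$ is contained in a $\kappa$-template.

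Appendix A.2 contains the proof. From now on, we impose Assumption 1 and fix a $\kappa$-template $S$ with $\kappa\ge d+1$ that contains the treatments of interest. Put $N:=E^{-1}S$, and define the space of *additive arrays*
$$\mathcal H:=\big\{(\alpha_\gamma+\beta_{e^{-1}\gamma})_{e\in E,\gamma\in S}:\alpha\in\mathbb R^S,\ \beta\in\mathbb R^N\big\}.$$
For $z\in(\mathbb R^d)^S$, let $\Psi_r(z)$ be the orthogonal projection of the array $(r_e(z_\gamma))_{e,\gamma}$ onto $\mathcal H^\perp$. It is the residual of a two-way additive fit, and (1) shows that $\Psi_r(T_Sx)=0$ for all $x$.

**Definition 6 (Rigid model).** Consider a model for which $r$ is $C^1$. A point $x$ is *regular* if the entries of $T_Sx$ are distinct and the derivative of $\Psi_r$ with respect to $(z_\gamma)_{\gamma\ne1}$ is injective at $T_Sx$. The regular points form an open set $\mathcal R$. The model is *rigid* if the following hold.

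(R1) For almost every $x$, the tuple $T_Sx$ is the only $z\in\Omega^S$ with distinct entries, $z_1=x$ and $\Psi_r(z)=0$.

(R2) The complement of $\mathcal R$ is a null set.

A reparametrization by $g$ replaces $r$ by $r\circ g^{-1}$ and $\mathcal R$ by $g(\mathcal R)$, so it preserves rigidity. Some special densities do not give rigid models.

**Example 2 (Gaussian shifts are not rigid).** In Example 1(a), let $T_\gamma x=x+W\gamma$ and let $p$ be standard normal. Up to terms that depend only on $\gamma$, the arrays of $z_\gamma=x+2W\gamma$ and of $T_Sx$ differ by
$$\langle We,W\gamma\rangle=\tfrac12\big(|W\gamma|^2-|W(\gamma-e)|^2+|We|^2\big).$$
The map $e\mapsto|We|^2$ on $E$ extends to a homomorphism $\zeta:\mathbb Z^m\to\mathbb R$, and $\zeta(e)=\zeta(\gamma)-\zeta(\gamma-e)$. The difference is therefore additive, and (R1) fails.

## 4 Recovering Counterfactual Maps

### 4.1 Generic Identifiability

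We first show that such densities are exceptional. We measure this within finite-dimensional families.

**Definition 7 (Rich family).** Let $\Theta\subseteq\mathbb R^q$ be open, and let $p_\theta\propto\exp\ell_\theta$ be densities with $(\theta,u)\mapsto\ell_\theta(u)$ smooth. The family is *$k$-rich* if $\theta\mapsto(\ell_\theta(u_i),\nabla\ell_\theta(u_i))_{i\le k}$ is a submersion for all distinct $u_1,\dots,u_k\in\mathbb R^d$.

Polynomials of degree at most $2k-1$ interpolate arbitrary values and gradients at $k$ points: multiply $\prod_{j\ne i}|u-u_j|^2$ by affine functions and sum over $i$. Thus, for any smooth positive density $p_0$, the family $\ell_\theta(u)=\log p_0(u)+\exp(-|u|^2)\,\theta(u)$ is $k$-rich when $\theta$ ranges over these polynomials. In particular, the next theorem covers almost every arbitrarily small perturbation of this form.

**Theorem 8 (Generic rigidity).** Suppose that Assumption 1 holds. Let $T$ be a smooth, almost everywhere free action, and let $(p_\theta)$ be $|E||S|$-rich. Then $(T,p_\theta)$ is rigid for almost every $\theta$. If $\kappa\ge2d+1$, then also $\Omega\subseteq\mathcal R$ for almost every $\theta$.

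Appendix A.3 contains the proof. For a torsion-free group acting without fixed points, the last statement gives $\mathcal R=\mathbb R^d$ with $2d+3$ arms.

Rigidity implies uniqueness even among discontinuous alternatives.

**Corollary 9 (Counterfactuals are identifiable).** Let $(T,p)$ be rigid. Let $\tilde T$ be an almost everywhere free action of $\Gamma$ by Borel bijections of $\mathbb R^d$, such that $\tilde T_e$ transports $P_1$ to $P_e$ for all $e\in E$. Then $\tilde T_\gamma=T_\gamma$ almost everywhere, for all $\gamma\in\Gamma$.

Appendix A.4 contains the proof.

### 4.2 Stability Guarantees

Fix a closed ball $K$ of positive radius, which contains the query points, and a constant $L\ge1$. Let $Q_L:=[-L,L]^d$. Denote by $\mathcal Z_L$ the set of families $z=(z_\gamma)_{\gamma\in S}$ of maps $K\to Q_L$ with $z_1=\mathrm{id}$ and
$$L^{-1}|x-y|\le|z_\gamma(x)-z_\gamma(y)|\le L|x-y|,\qquad|z_\gamma(x)-z_\delta(x)|\ge L^{-1}$$
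for all $x,y\in K$ and $\gamma\ne\delta$. These candidates need not satisfy the composition law or transport any distribution. Define
$$\|z-T\|_K:=\max_{\gamma\in S}\sup_{x\in K}|z_\gamma(x)-T_\gamma x|,\qquad\rho_r(z):=\sup_{x\in K}\|\Psi_r(z(x))\|,$$
where arrays carry the root mean square norm.

**Theorem 10 (Lipschitz stability).** Let $(T,p)$ be rigid and $K\subseteq\mathcal R$. For every $L$ there is $M<\infty$ such that
$$\|z-T\|_K\le M\rho_r(z)\quad\text{for all }z\in\mathcal Z_L.\tag{3}$$

Appendix A.5 contains the proof.

### 4.3 Estimating Counterfactual Maps

Theorem 10 suggests the following procedure.

**Algorithm 1 (Additive orbit fitting).** *Input:* the sample, $S$, $K$ and $L$.

1. Regress the indicators of $A$ on $X$ to obtain $\hat\pi$ on $Q_L$, and set $\hat r_e:=\log\max(\hat\pi_e,1/n)$.
2. In a fixed dense sequence of $\mathcal Z_L$, return the first element $\hat T$ at which $\rho_{\hat r}$ is within $1/n$ of its infimum over the sequence.

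For $s>1$, let $C^s$ be the Hölder class whose derivatives of order $\lceil s\rceil-1$ have exponent $s+1-\lceil s\rceil$. Put $\varepsilon_n:=(\log n/n)^{s/(2s+d)}$. Let $\mathcal P(L,M)$ be the class of models such that

(i) $T_S$, restricted to $K$, belongs to $\mathcal Z_L$;

(ii) $M^{-1}\le p_e\le M$ on $Q_L$ and $\|\pi_e\|_{C^s(Q_L)}\le M$ for all $e\in E$;

(iii) inequality (3) holds.

**Theorem 11 (Minimax rate).** Consider Setting 1 and let $s>1$.

(a) Every rigid model with $K\subseteq\mathcal R$ and $\pi$ locally in $C^s$ belongs to $\mathcal P(L,M)$ for all $L\ge L_0$ and $M\ge M_0(L)$, where the thresholds depend on the model and on $K$.

(b) On $\mathcal P(L,M)$, any classifier in Step 1 yields
$$\|\hat T-T\|_K\le M\Big(2\max_e\sup_{Q_L}|\hat r_e-r_e|+\frac1n\Big).\tag{4}$$
With piecewise polynomial regression in Step 1, $\sup_{\mathcal P(L,M)}\mathbb E\|\hat T-T\|_K=O(\varepsilon_n)$.

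(c) Let $d\ge2$, and fix a smooth rigid model with $K\subseteq\mathcal R$. For all sufficiently large $L$, and then all sufficiently large $M$,
$$\liminf_{n\to\infty}\ \varepsilon_n^{-1}\inf_{\hat T}\sup_{\mathcal P(L,M)}\mathbb E\|\hat T-T\|_K>0.$$
The infimum is over all estimators. The bound persists if the supremum is restricted to volume-preserving reparametrizations of the fixed model.

Appendix A.6 contains the proof. By Theorem 8, part (a) applies to every smooth, almost everywhere free latent action, with almost every latent density, observed through any $C^s$-diffeomorphism. The estimator knows none of these three objects. By part (c), knowing the first two would not improve the rate. Inequality (4) also transfers any faster rate that the classifier attains under further structure.

## 5 Conclusion and Future Work

An amenable composition law can take the place of monotonicity for multivariate outcomes. For generic baseline densities, it identifies individual counterfactuals from finitely many unpaired samples and makes their estimation as hard as nonparametric regression.

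Several questions remain. For torsion-free groups, our results leave open the cases of $d$, $d+1$ and $d+2$ arms. The constant in (3) is not explicit, and densities such as the one in Example 2 require information beyond the classifier. The template can be large, and we give no efficient algorithm for Step 2. Finally, it would be useful to learn the composition law itself from the data.

## A Proofs

Two of the proofs use the following standard maps (see Hyvärinen and Pajunen, 1999). Let $d\ge2$, and let $O(t)$ be the rotation by angle $t$ in the last two coordinates. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(1/4)=1$ that vanishes on $[1/2,\infty)$. The *twist* with center $x_0$, radius $h$ and angle $t$ is
$$x\mapsto x_0+O\big(t\,\chi(|x-x_0|^2/h^2)\big)(x-x_0).$$
It rotates each sphere around $x_0$, so it preserves volume. It is the identity outside the ball of radius $h$, and its inverse is the twist with angle $-t$.

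### A.1 Proof of Proposition 3

Fix $e\in E\setminus\{1\}$.

(a) The map $x\mapsto(p_f(x)/p(x))_{f\ne1}$ has at most $d-2$ components and attains its maximal rank on an open set. Choose a small ball $B$ in this set with $T_eB\cap B=\varnothing$. By the rank theorem, there are local coordinates $u$ in which the ratios depend only on $u_1,\dots,u_{d-2}$. Replace $u_d$ by the integral of the coordinate density of $P_1$ along $u_d$. In the resulting chart, $P_1$ is Lebesgue measure.

A nontrivial twist $g$ in this chart, supported in $B$, preserves $P_1$ and the ratios. It therefore preserves every $P_f$, so the reparametrization by $g$ has the same law of $(A,X)$. On $B$, its map for arm $e$ is $T_e\circ g^{-1}\ne T_e$.

(b) The analytic vector field $(-\partial_2p,\partial_1p,0,\dots,0)$ is divergence-free and tangent to the level sets of $p$, which are compact. Its flow $g_t$ is therefore complete, is analytic in $(t,x)$, and preserves $P_1$. The field is not identically zero because $p$ is integrable, so $g_t\ne\mathrm{id}$ for small $t\neq0$.

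Since $\Gamma$ is free, replacing the generator $T_e$ by $T_e\circ g_t$ defines an action $T^t$ with the same law of $(A,X)$. For $\gamma\ne1$, the analytic function $(t,x)\mapsto T^t_\gamma x-x$ does not vanish identically at $t=0$, so its zero set is null. By Fubini's theorem, $T^t$ is almost everywhere free for almost every $t$. ∎

### A.2 Proof of Proposition 5

We may assume that $E\subseteq F$. Choose $k\ge1$ such that each element of $F$ is a product of at most $k$ elements of $E\cup E^{-1}$. For nonempty finite $B$, put $\psi(B):=\partial B-\kappa$. Then $\psi(B)\ge1$, and hence $\partial B\le(\kappa+1)\psi(B)$.

Let $\eta:=1/(k|F|(\kappa+1))$. By amenability, some set satisfies $\psi(B)<\eta|B|$. Among such sets, choose $S$ with the smallest cardinality and, subject to this, the smallest value of $\psi$.

Every $B$ with $|B|=|S|$ has $\psi(B)\ge\psi(S)$, which is (2) for $b=1$. If $b\ge2$, each $B_i$ is smaller than $S$, so
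$$\sum_i\psi(B_i)\ge\eta|S|>\psi(S).$$
This rearranges to (2) with strict inequality.

It remains to arrange that $F\subseteq S$. The function $\Delta(\gamma):=|\gamma S\setminus S|$ satisfies $\Delta(\gamma^{-1})=\Delta(\gamma)$ and $\Delta(\gamma\delta)\le\Delta(\gamma)+\Delta(\delta)$. Moreover, $\Delta(e^{-1})\le\partial S$ for $e\in E$. Therefore
$$\sum_{f\in F}\Delta(f)\le k|F|(\kappa+1)\psi(S)<|S|.$$
Since $\Delta(f)$ counts the $\gamma\in S$ with $f\gamma\notin S$, some $\gamma_0\in S$ satisfies $F\gamma_0\subseteq S$. Replacing $S$ by $S\gamma_0^{-1}$ changes neither $|S|$ nor $|E^{-1}S|$. ∎

### A.3 Proof of Theorem 8

We use $\ell_\theta$ in place of $\log p$ in the definition of $\lambda_\nu$, which does not affect (1).

**Property (R1).** We record the coincidences in a candidate tuple by a *pattern*. A pattern consists of a partition of $S$ into nonempty blocks $S_1,\dots,S_b$ with $1\in S_1$, and a map $\sigma:S\to\Gamma$ that is injective on each block and has $\sigma(1)=1$. For $\gamma\in S_i$, put
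$$v(e,\gamma):=(i,e^{-1}\sigma(\gamma)).$$
We require each block to be connected when $\gamma$ and $\delta$ are linked whenever $v(e,\gamma)=v(f,\delta)$ for some $e,f\in E$. Let $N^*$ be the range of $v$, and define the linear space
$$\mathcal L:=\{\mu\in\mathbb R^{N^*}:(\mu_{v(e,\gamma)})_{e,\gamma}\in\mathcal H\}.$$
The pattern is *trivial* if $b=1$ and $\sigma=\mathrm{id}$. There are countably many patterns.

Fix a nontrivial pattern. Let $\mathcal O$ be the open set of $y\in(\mathbb R^d)^b$ for which the points $T_\nu y_i$, $(i,\nu)\in N^*$, are distinct. Since $|N^*|\le|E||S|$, richness shows that
$$\Lambda:\Theta\times\mathcal O\to\mathbb R^{N^*},\qquad\Lambda(\theta,y):=(\lambda_\nu(y_i))_{(i,\nu)\in N^*},$$
is a submersion. By Lemma 12 below, $\Lambda^{-1}(\mathcal L)$ is empty or a manifold of dimension less than $q+db-d(b-1)=q+d$. Its projection to $(\theta,y_1)$ is thus a null set. Let $\mathcal D$ be the union of these projections over all nontrivial patterns. By Fubini's theorem, for almost every $\theta$ we have $(\theta,x)\notin\mathcal D$ for almost every $x$.

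Take such a pair, and let $z\in\Omega^S$ have distinct entries, $z_1=x$ and $\Psi_r(z)=0$. Link $\gamma$ and $\delta$ if $T_e^{-1}z_\gamma=T_f^{-1}z_\delta$ for some $e,f\in E$. Let $S_1\ni1,S_2,\dots,S_b$ be the connected components. The entries indexed by $S_i$ lie in one orbit, on which the action is free. Choose one of these entries as $y_i$, with $y_1=x$, and define $\sigma$ by $z_\gamma=T_{\sigma(\gamma)}y_i$ for $\gamma\in S_i$.

Distinctness of the entries and freeness show that this is a pattern. The points $T_\nu y_i$ are distinct within a block by freeness, and across blocks by the definition of the components. Hence $y\in\mathcal O$. Applying (1) at each $y_i$ turns $\Psi_r(z)=0$ into $\Lambda(\theta,y)\in\mathcal L$. Since $(\theta,x)\notin\mathcal D$, the pattern is trivial, and $z=T_Sx$.

**Property (R2).** Let $\Omega_N\supseteq\Omega$ be the open set of $x$ for which the points $T_\nu x$, $\nu\in N$, are distinct. Note that $S\subseteq N$. For $x\in\Omega_N$, put
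$$w_\nu:=\nabla\lambda_\nu(x)=DT_\nu(x)^\top\nabla\ell_\theta(T_\nu x)+\nabla\log|\det DT_\nu(x)|.$$
By richness, $(\theta,x)\mapsto w=(w_\nu)_{\nu\in N}$ is a submersion on $\Theta\times\Omega_N$.

Every tangent vector at $T_Sx$ that keeps $z_1$ fixed has the form $(DT_\gamma(x)\xi_\gamma)_{\gamma\in S}$ with $\xi_1=0$. By (1), the derivative of $\Psi_r$ annihilates it if and only if $(\langle\xi_\gamma,w_{e^{-1}\gamma}\rangle)_{e,\gamma}\in\mathcal H$. Equivalently, there are affine functions $\phi_\gamma$ on $\mathbb R^d$ with gradients $\xi_\gamma$, and numbers $\beta_\nu$, such that
$$\phi_\gamma(w_\nu)=\beta_\nu\qquad\text{for all }\gamma\in S,\ \nu\in E^{-1}\gamma.\tag{5}$$
Let $\mathcal B$ be the set of $w$ for which (5) has a solution whose affine functions are not all equal. If $w\notin\mathcal B$, then $\xi_\gamma=\xi_1=0$ for all $\gamma$, so $x$ is regular.

By Lemma 13 below, the preimage of $\mathcal B$ in $\Theta\times\Omega_N$ is a finite union of manifolds of codimension at least $\kappa-d\ge1$. Fubini's theorem gives (R2) for almost every $\theta$. If $\kappa\ge2d+1$, these manifolds have dimension less than $q$, so their projections to $\Theta$ are null. For all other $\theta$, we obtain $\Omega_N\subseteq\mathcal R$. ∎

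**Lemma 12.** For every nontrivial pattern, the codimension of $\mathcal L$ exceeds $d(b-1)$.

*Proof.* Let $\mathcal L^+$ be the space of pairs $(\mu,\beta)\in\mathbb R^{N^*}\times\mathbb R^N$ such that, for each $\gamma$, the difference $\mu_{v(e,\gamma)}-\beta_{e^{-1}\gamma}$ does not depend on $e$.

If $\beta=0$, connectedness forces $\mu_{(i,\nu)}$ to depend only on $i$. The projection of $\mathcal L^+$ to $\beta$ thus has a kernel of dimension $b$, and $\dim\mathcal L^+\le|N|+b$. The projection to $\mu$ has image $\mathcal L$, and its kernel contains the pairs $(0,\beta)$ with $\beta$ constant. Consequently,
$$\operatorname{codim}\mathcal L\ge|N^*|-|N|-(b-1),\qquad|N^*|=\sum_i|E^{-1}\sigma(S_i)|.$$
For $b\ge2$, the claim follows from (2) with $B_i=\sigma(S_i)$, since $\kappa\ge d+1$.

Now let $b=1$ and suppose that $\mathcal L=\mathbb R^{N^*}$. We show that $\sigma=\mathrm{id}$. By (2), $\dim\mathcal L^+\ge|N^*|+1\ge|N|+1$. Hence the projection to $\beta$ is also surjective.

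We follow Whitney (1932). Consider two loopless multigraphs with the same edge set, consisting of the pairs $(\gamma,\{e,f\})$ with $\gamma\in S$ and $e\ne f$ in $E$. In $G$, this edge joins $e^{-1}\gamma$ and $f^{-1}\gamma$. In $G^*$, it joins $v(e,\gamma)$ and $v(f,\gamma)$. Orient the edges by an ordering of $E$. A pair $(\mu,\beta)$ lies in $\mathcal L^+$ exactly when $\mu$ and $\beta$ have the same increments along all edges. Since both projections are surjective, the two graphs have the same space of increments, and therefore the same cycle space. The edge sets of cycles are the minimal nonempty supports in this space, so they coincide too.

The graph $G$ is 3-connected. Indeed, it is a union of cliques on the sets $E^{-1}\gamma$, each of size $|E|\ge4$. If deleting at most two vertices disconnected $G$, we could partition $S$ into nonempty sets $S',S''$ with $|E^{-1}S'\cap E^{-1}S''|\le2\le\kappa$. This contradicts the strict inequality in (2).

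Fix $\nu\in N$, let $\beta$ be its indicator, and choose $\mu$ with $(\mu,\beta)\in\mathcal L^+$. The graph $G-\nu$ is 2-connected, so any two of its edges lie on a common cycle in $G-\nu$. This is also a cycle of $G^*$, and $\mu$ has zero increments along it. Thus $\mu$ takes a single value $\mu_0$ at the $G^*$-endpoints of all edges of $G-\nu$. Every clique contains such an edge, so
$$\mu_{v(e,\gamma)}=\mu_0+\mathbf 1\{e^{-1}\gamma=\nu\}\qquad\text{for all }e,\gamma.$$
As $\nu$ was arbitrary, $e^{-1}\sigma(\gamma)=f^{-1}\sigma(\delta)$ implies $e^{-1}\gamma=f^{-1}\delta$, and hence $\sigma(\gamma)^{-1}\gamma=\sigma(\delta)^{-1}\delta$. The single block is connected and $\sigma(1)=1$, so $\sigma=\mathrm{id}$. ∎

**Lemma 13.** The set $\mathcal B\subseteq(\mathbb R^d)^N$ is a finite union of smooth manifolds of codimension at least $\kappa-d$.

*Proof.* We use the following theorem of Whiteley (1989).

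> Let $I$ be a finite set of pairs $(i,\nu)$, and let the points $w_\nu\in\mathbb R^d$ have coordinates that are algebraically independent over $\mathbb Q$. Consider the linear equations $\phi_i(w_\nu)=\beta_\nu$, $(i,\nu)\in I$, in unknown affine functions $\phi_i$ and numbers $\beta_\nu$. They are linearly independent if and only if every nonempty $J\subseteq I$ satisfies $|J|\le n_J+(d+1)(b_J-1)$. Here $b_J$ and $n_J$ count the indices $i$ and $\nu$ that occur in $J$.

The solutions of (5) with all affine functions equal form a space of dimension $d+1$. Hence $\mathcal B$ is defined by a rank condition. It is algebraic, and therefore a finite union of smooth manifolds (Bochnak et al., 1998).

Suppose that one of these has codimension $t\le\kappa-d-1$. Deleting $t$ suitable coordinates maps it onto a set with nonempty interior. Thus there are $N'\subseteq N$ with $|N\setminus N'|\le t$ and $w\in\mathcal B$ such that $(w_\nu)_{\nu\in N'}$ has algebraically independent coordinates.

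Keep only the equations of (5) with $\nu\in N'$. Call $\gamma$ and $\delta$ equivalent if $\phi_\gamma=\phi_\delta$ in every solution, and let $S_1,\dots,S_b$ be the classes. Since $w\in\mathcal B$, we have $b\ge2$. Using one affine function per class gives an equivalent system indexed by
$$I:=\{(i,\nu):\nu\in N'\cap E^{-1}S_i\}.$$
Let $k_\nu\in\{1,\dots,b\}$ count the sets $E^{-1}S_i$ that contain $\nu$. By (2),
$$|I|-|N'|=\sum_{\nu\in N'}(k_\nu-1)>(\kappa-t)(b-1)\ge(d+1)(b-1).$$
The system has $|N'|+(d+1)b$ scalar unknowns and a solution space of dimension at least $d+1$. Its equations are therefore dependent.

Let $J$ be a minimal dependent subset. Its proper subsets are independent, so Whiteley's theorem gives $|J|>n_J+(d+1)(b_J-1)$. In particular, $b_J\ge2$. The equations in $J$ have rank $|J|-1$ and involve $n_J+(d+1)b_J$ unknowns, so their solution space has dimension at most $d+1$. They consequently force the affine functions of $b_J\ge2$ different classes to agree, which is a contradiction. ∎

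### A.4 Proof of Corollary 9

All $P_e$ are equivalent to Lebesgue measure, and $E$ generates $\Gamma$. Hence every $\tilde T_\gamma$ preserves null sets. The measure $\tilde P_\nu(B):=P_1(\tilde T_\nu B)$ therefore has an almost everywhere finite log-density $\tilde\lambda_\nu$. For Borel sets $B$,
$$\tilde P_{e^{-1}\gamma}(B)=P_e(\tilde T_\gamma B)=\int_B\frac{p_e}{p}(\tilde T_\gamma x)\,\mathrm d\tilde P_\gamma(x).$$
It follows that, almost everywhere,
$$r_e(\tilde T_\gamma x)=\tilde\lambda_{e^{-1}\gamma}(x)+\big[r_1(\tilde T_\gamma x)-\tilde\lambda_\gamma(x)\big],$$
so $\Psi_r(\tilde T_Sx)=0$. For almost every $x$, the entries of $\tilde T_Sx$ are distinct and lie in $\Omega$. By (R1), $\tilde T_\gamma=T_\gamma$ almost everywhere for $\gamma\in S$. Since $E\subseteq S$, taking products and inverses completes the proof. ∎

### A.5 Proof of Theorem 10

Since $K\subseteq\mathcal R$ is compact, the derivative in Definition 6 has smallest singular value bounded away from zero on $K$. The derivative of $\Psi_r$ is uniformly continuous on compact sets, and $\Psi_r(T_Sx)=0$. Hence there are $c_0,\delta_0>0$ such that
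$$\|\Psi_r(y)\|\ge c_0\max_\gamma|y_\gamma-T_\gamma x|$$
whenever $y_1=x\in K$ and the maximum is at most $\delta_0$. This proves (3) when $\|z-T\|_K\le\delta_0$.

By the Arzelà–Ascoli theorem, the set $\mathcal C:=\{z\in\mathcal Z_L:\|z-T\|_K\ge\delta_0\}$ is compact, and $\rho_r$ is continuous on it. Suppose that $\rho_r(z)=0$ for some $z\in\mathcal C$. Each $z_\gamma$ has a Lipschitz inverse on its image, so $z(x)\in\Omega^S$ for almost every $x\in K$. The entries of $z(x)$ are distinct, so (R1) gives $z(x)=T_Sx$ almost everywhere on $K$. By continuity this holds on all of $K$, which contradicts $z\in\mathcal C$.

Thus $\rho_r$ is bounded away from zero on $\mathcal C$. Since $\|z-T\|_K$ is bounded there, (3) follows. ∎

### A.6 Proof of Theorem 11

(a) Diffeomorphisms are bi-Lipschitz on $K$, and the entries of $T_Sx$ are uniformly separated on $K\subseteq\mathcal R$. This gives (i) for large $L$. For large $M$, condition (ii) follows from compactness of $Q_L$, and (iii) from Theorem 10.

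(b) Let $\delta:=\max_e\sup_{Q_L}|\hat r_e-r_e|$. Orthogonal projections are contractions, so $|\rho_{\hat r}-\rho_r|\le\delta$ on $\mathcal Z_L$. By (i) and continuity, $\rho_r$ has infimum zero on the dense sequence. Hence $\rho_r(\hat T)\le2\delta+1/n$, and (3) gives (4).

The regression bound is classical (Stone, 1982), and we recall the argument to show that it is uniform over the class. Let $h:=(\log n/n)^{1/(2s+d)}$, and divide $Q_L$ into equal cubes with side of order $h$. On a cube $D$, let $\varphi$ be the vector of monomials of degree less than $s$ in coordinates rescaled to $[0,1]^d$. Let $a_*$ be the coefficient vector of the Taylor polynomial of $\pi_e$ at a corner of $D$. Put
$$\hat G:=\frac1{nh^d}\sum_{X_i\in D}\varphi(X_i)\varphi(X_i)^\top,\qquad\hat u:=\frac1{nh^d}\sum_{X_i\in D}\varphi(X_i)\big(\mathbf 1\{A_i=e\}-\varphi(X_i)^\top a_*\big).$$
If $\hat G$ is invertible, the least squares coefficients are $a_*+\hat G^{-1}\hat u$. Otherwise, set them to zero.

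By (ii), the smallest eigenvalue of $\mathbb E\hat G$ is bounded away from zero, and $|\mathbb E\hat u|=O(h^s)$. The summands are bounded and vanish outside an event of probability $O(h^d)$. Apply Bernstein's inequality and a union bound over cubes and arms. With probability at least $1-1/n$, all entries of $\hat G$ and $\hat u$ are within $O(\sqrt{\log n/(nh^d)})=O(h^s)$ of their means.

On this event, $\sup_{Q_L}|\hat\pi_e-\pi_e|=O(\varepsilon_n)$ for large $n$. Since $\pi_e\ge1/(|E|M^2)$ on $Q_L$, also $\delta=O(\varepsilon_n)$. Off this event, the loss is at most $2L\sqrt d$. This proves the bound in expectation.

(c) Let $(T,p)$ be the fixed model, and take $L$ so large that $T_S\in\mathcal Z_{L/2}$. Fix $e\in E\setminus\{1\}$ and a ball $B\subseteq K$ with $T_eB\cap B=\varnothing$. With $h$ as above, choose $J\asymp h^{-d}$ disjoint balls $B_1,\dots,B_J\subseteq B$ of radius $h$. Let $g_j$ be the twist of $B_j$ with angle $ah^{s-1}$, where $a\in(0,1]$ is chosen below, and let $g_0:=\mathrm{id}$. Model $j$ is the reparametrization by $g_j$. It has maps $T^j_\gamma=g_j\circ T_\gamma\circ g_j^{-1}$, classifier $\pi\circ g_j^{-1}$ and, because twists preserve volume, densities $p_f\circ g_j^{-1}$.

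*Membership in the class.* The derivatives of order $k$ of $g_j^{\pm1}-\mathrm{id}$ are $O(ah^{s-k})$. These differences are thus bounded in $C^s$ and tend to zero in $C^1$. For large $n$, the maps $g_j^{\pm1}$ are $\sqrt2$-Lipschitz, and they preserve $K$ and $Q_L$. This gives (i), and it gives (ii) for large $M$.

For $z\in\mathcal Z_L$, the family $z'_\gamma:=g_j^{-1}\circ z_\gamma\circ g_j$ lies in $\mathcal Z_{2L}$. Let $M'$ be the constant from Theorem 10 for $2L$. Then
$$\|z-T^j\|_K\le\sqrt2\,\|z'-T\|_K\le\sqrt2M'\rho_r(z')=\sqrt2M'\rho_{r\circ g_j^{-1}}(z),$$
which is (iii) for $M\ge\sqrt2M'$.

*Separation.* On $B_j$, we have $T^j_e=T_e\circ g_j^{-1}$, whereas $T^k_e=T_e$ for all $k\ne j$. The twist moves some point by a distance of order $ah^s$, and $T_e$ is bi-Lipschitz on $K$. Hence $\|T^j-T^k\|_K\ge c_1a\varepsilon_n$ for all $j\ne k$ and some $c_1>0$.

*Divergence.* Let $\mathbb P_j$ be the law of the sample under model $j$. Bounding the Kullback–Leibler divergence of one observation by its $\chi^2$-divergence gives
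$$\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le\frac n{|E|}\sum_{f\in E}\int_{B_j}\frac{(p_f\circ g_j^{-1}-p_f)^2}{p_f}\le C_1na^2h^{2s+d}=C_1a^2\log n.$$
For a small fixed $a$ and large $n$, this is at most $(\log J)/16$. By the many-hypotheses bound of Tsybakov (2009, Theorem 2.5), every estimator then has loss at least $c_1a\varepsilon_n/2$ under one of the models $0,\dots,J$, with probability bounded away from zero. ∎

## References

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

M. Braun, A. Daoud, and J. M. Peña. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.

H. Caselles-Dupré, M. Garcia-Ortiz, and D. Filliat. Symmetry-based disentangled representation learning requires interaction with environments. *NeurIPS*, 2019.

Y. Chen and D. Du. Exogenous isomorphism for counterfactual identifiability. arXiv:2505.02212, 2025.

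H. Dance and B. Bloem-Reddy. Causal inference with cocycles. arXiv:2405.13844, 2024.

L. De Lara and L. Ganassali. What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027, 2025.

F. De Sousa Ribeiro, A. Santhirasekaram, and B. Glocker. Counterfactual identifiability via dynamic optimal transport. arXiv:2510.08294, 2025.

E. Følner. On groups with full Banach mean value. *Mathematica Scandinavica*, 3, 1955.

Y. O. Hamidoune. An isoperimetric method in additive theory. *Journal of Algebra*, 179, 1996.

J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Annals of Statistics*, 49, 2021.

A. Hyvärinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

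A. Javaloy, P. Sánchez-Martín, and I. Valera. Causal normalizing flows: From theory to practice. *NeurIPS*, 2023.

J. H. B. Kemperman. On complexes in a semigroup. *Indagationes Mathematicae*, 18, 1956.

R. L. Matzkin. Nonparametric estimation of nonadditive random functions. *Econometrica*, 71, 2003.

A. Nasr-Esfahany, M. Alizadeh, and D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.

J. E. Olson. On the sum of two sets in a group. *Journal of Number Theory*, 18, 1984.

S. Saengkyongam, E. Rosenfeld, P. Ravikumar, N. Pfister, and J. Peters. Identifying representations for intervention extrapolation. *ICLR*, 2024.

T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65, 1991.

S. Shrestha and X. Fu. Towards identifiable unsupervised domain translation: A diversified distribution matching approach. *ICLR*, 2024.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

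A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. von Kügelgen, J. Ketterer, M. Vollenweider, M. Scholkemper, X. Shen, N. Meinshausen, and J. Peters. Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522, 2025.

W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete & Computational Geometry*, 4:75–95, 1989.

H. Whitney. Congruent graphs and the connectivity of graphs. *American Journal of Mathematics*, 54, 1932.

S. Yi, Y. Lu, C. Squires, and P. Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.
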